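# Is There a Joint in the Forest?

Claude

*Autonomous unpublished manuscript*

## Abstract

A Generative Decision Tree (GeDT) is a joint distribution, and so provides a classifier for each pattern of missing features. A Generative Forest (GeF) averages these classifiers over its trees and is therefore not regarded as a joint distribution. We ask whether some single joint nevertheless makes exactly the forest's predictions, and whether such predictions determine the joint. With continuous features, for an open dense set of true densities, every uniformly accurate GeF with uniform leaves coincides on all patterns with a single GeDT. With $m$ features of $q$ states and $K$ classes, there is a sharp transition at $(K-1)(q+1)^m=Kq^m-1$. Below it, forests close to a generic joint are themselves joints, and the predictions do not determine the likelihood ratio of any two inputs. Above it, almost no forest is a joint, and a generic joint can be recovered from its predictions. We also locate the transition exactly when at most $s$ features may be missing, and when the features have different numbers of states, where parameter counting gives the wrong answer. For binary features, we characterise all pairs of joints that make the same predictions.

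## 1 Introduction

Marginalisation lets one probabilistic model serve as many classifiers. Given a joint $p(\mathbf X,Y)$ over $m$ features and a class, each set $o$ of observed features has its own predictor $p(Y\mid \mathbf X_o)$. Correia, Peharz and de Campos [7] brought this ability to Decision Trees and Random Forests (RFs) by fitting densities at the leaves. Their forest, the GeF, predicts with

$$f_o(\mathbf x_o)=\frac1{n_t}\sum_{j=1}^{n_t}p_j(Y\mid \mathbf x_o),\tag{1}$$

where $p_j$ is the joint of the $j$th tree. With class-factorised leaves, (1) reproduces the RF on complete inputs.

Equation (1) comes with no joint of its own. To obtain one, the same authors introduce a second model, GeF$^+$, which mixes the densities $p_j$. It makes different predictions, and in their experiments slightly worse ones. This leaves open whether some *other* joint has exactly the $2^m$ classifiers (1). The companion question is whether such a joint would be unique. If it is, a model that gets every missingness pattern right has learned the feature distribution, even though it is only ever asked about the class.

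We show that both questions are governed by the number of features relative to their number of states. For discrete features we find the exact boundary between two regimes (Theorems 1 and 2). In the first, accurate forests are joints and the joint is far from unique. In the second, forests are almost never joints and the joint is unique. Continuous features belong to the first regime (Theorem 3): an accurate forest *is* a single GeDT, which agrees with the RF on complete inputs and with the GeF on all others. For binary features we settle uniqueness for every distribution, without genericity assumptions (Theorem 4). This gives a converse to the result of [7] that a consistent joint yields consistent classifiers.

## 2 Notation and Background

The features are $\mathbf X=(X_1,\dots,X_m)$, and $Y$ takes $K\ge2$ values. For $v\in\mathbb R^K$, we write $\bar v$ for the sum of its entries. A classifier always returns class probabilities. Except in Section 5, a *joint* is a strictly positive probability mass function or density of $(\mathbf X,Y)$.

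**Queries and families.** A *query* $e$ assigns to each feature either a value or the symbol $*$, meaning missing. For a joint $p$, the vector $p_e\in\mathbb R^K$ is obtained by fixing the observed features and marginalising the missing ones. The likelihood of the query is $\bar p_e$, and the prediction is

$$\eta_e(p)=p_e/\bar p_e.$$

A *family* on a set $E$ of queries assigns a class distribution to each $e\in E$. It is *coherent* if it equals $\eta(p)=(\eta_e(p))_{e\in E}$ for some joint $p$. For continuous features we also write $p_o(\mathbf x_o)$ and $\eta_o(\mathbf x_o)$, and equalities hold almost everywhere.

**Generative trees and forests.** A GeDT is a mixture of densities supported on the leaf cells of a decision tree [7]. Its leaves are *fully factorised* if all variables are independent within each leaf. They are *uniform* if, in addition, $\mathbf X$ is uniform on the cell. On discrete features every joint is a GeDT, since the tree may split on everything. We identify a GeF with its family $n_t^{-1}\sum_j\eta(p_j)$.

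**Genericity.** In a finite-dimensional parameter space, a property holds *generically* if it holds outside the zero set of a polynomial that does not vanish identically on that space. It then holds almost everywhere. For discrete features, $\rho$ denotes the generic rank of the derivative of $p\mapsto\eta(p)$. This is the dimension of the set of coherent families.

## 3 Discrete Features

Suppose that every feature has $q\ge2$ states, and let $E$ consist of the queries with at most $s\ge1$ missing values. Put

$$N=|E|=\sum_{k\le s}\binom mk q^{m-k},\qquad D=Kq^m-1.$$

A family has $(K-1)N$ free parameters and a joint has $D$. Proofs of all results are in Appendix A.

**Theorem 1.** *We have $\rho=\min\{(K-1)N,\,D\}$. Moreover, the following hold for a generic joint $p$.*

*i) If $(K-1)N\le D$, every family close enough to $\eta(p)$ is coherent. This includes every GeF, of any size, whose trees are close enough to $p$.*

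*ii) If $(K-1)N>D$ and $n_t\ge2$, the GeF of a generic tuple of joints $(p_1,\dots,p_{n_t})$ is not coherent.*

*iii) If $(K-1)N\ge D$, then $p$ is the only joint with family $\eta(p)$.*

*iv) If $(K-1)N<D$, some joint $p'$ with the same family satisfies $\bar p'_e/\bar p'_{e'}\ne\bar p_e/\bar p_{e'}$ for all distinct $e,e'\in E$.*

When all patterns are allowed, $N=(q+1)^m$, and for large $q$ the transition occurs at

$$m\approx q\ln\frac K{K-1}.$$

Parts iii) and iv) leave no intermediate regime. The predictions determine either the whole joint or not a single likelihood ratio. In the first case, the outlier score $p(\mathbf x)$ can be computed from $O(m)$ predictions for fixed $q$ and $K$ (Appendix B).

Part ii) does not require large trees. It carries over to the factorised GeFs used in practice, whatever the types of the remaining features.

**Corollary 1.** *Fix $n_t\ge2$ tree structures with fully factorised leaves. Let $W$ be a set of $t$ features with $q$ states each, where $(K-1)(q+1)^t>Kq^t-1$. Suppose that each tree has at least $q^t$ leaves whose paths test no feature in $W$. Then the GeF is not coherent for generic sum weights and generic leaf distributions of $Y$ and of the features in $W$.*

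For instance, it suffices that two binary features are both untested along four paths in each tree.

Theorem 1 agrees with a count of parameters. For features of unequal size that count can fail, and every subset of the features has to be considered.

**Theorem 2.** *Let $X_i$ have $q_i\ge2$ states and let $E$ contain all queries. Then*

$$\rho=\min_{I\subseteq\{1,\dots,m\}}\Big(K\prod_{i\in I}q_i-1\Big)\prod_{i\notin I}(q_i+1).$$

*A generic joint is determined by its family if and only if $I=\{1,\dots,m\}$ attains the minimum. The conclusion of Theorem 1 i) holds if $I=\emptyset$ attains the minimum, and that of Theorem 1 ii) holds otherwise.*

## 4 Continuous Features

Letting $q$ grow suggests that continuous features impose no local constraint on a family. This does not follow from Theorem 1, whose neighbourhoods may shrink with $q$ and whose exceptional set may be met somewhere in a continuous feature space. It is nevertheless true. Let $\mathcal C$ be the set of strictly positive continuous densities on $[0,1]^m\times\{1,\dots,K\}$, with the supremum norm.

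**Theorem 3.** *There is an open dense set $\mathcal C_0\subseteq\mathcal C$ such that every $p^*\in\mathcal C_0$ has constants $\varepsilon,C>0$ with the following property. If a measurable family $f$ on all queries satisfies*

$$\delta:=\max_o\|f_o-\eta_o(p^*)\|_\infty\le\varepsilon,$$

*then $f=\eta(p)$ for a joint $p$ with $\|p-p^*\|_\infty\le C\delta$. On the other hand, no joint on $[0,1]^m\times\{1,\dots,K\}$ is determined by its family.*

The $2^m$ classifiers in Theorem 3 could have been trained separately, by different methods and on different data. Once they are uniformly accurate, they are exactly the conditionals of one distribution. For forests, that distribution can be taken to be a tree.

**Corollary 2.** *For every $p^*\in\mathcal C_0$ there is an $\varepsilon'>0$ with the following property. If the trees of a GeF have uniform leaves and $\|p_j-p^*\|_\infty\le\varepsilon'$ for all $j$, then a single GeDT with uniform leaves makes exactly the same predictions as the GeF for every missingness pattern.*

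For a fixed number of trees fitted to $n$ i.i.d. samples, the hypothesis holds almost surely for large $n$ if the largest leaf diameter tends to zero and the smallest leaf count grows faster than $\log n$. This follows from the relative Vapnik–Chervonenkis inequalities for boxes [18]. The single GeDT may be much larger than the forest, and its weights need not be empirical frequencies.

## 5 Binary Features and Interval Observations

Learned trees are not generic joints, since their prediction is constant on each leaf. For binary features we can decide uniqueness without any such assumption. Call a set $S$ of features *idle* if $\mathbf X_S$ is independent of $(\mathbf X_{\neg S},Y)$. The law of an idle set can be changed without affecting any prediction, and this turns out to be the only freedom.

The result holds for real-valued features too, provided that a query may confine each feature to an interval. We call a product of intervals a *box*.

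**Theorem 4.** *For probability distributions $\mathbb P,\mathbb P'$ on $\mathbb R^m\times\{1,\dots,K\}$, the following are equivalent.*

*i) $\mathbb P(Y\mid\mathbf X\in B)=\mathbb P'(Y\mid\mathbf X\in B)$ for every box $B$ that has positive probability under both.*

*ii) Some set $S$, possibly empty, is idle under both distributions, and $(\mathbf X_{\neg S},Y)$ has the same law under both.*

Boxes are the possible cells of a decision tree. Thus the class proportions in all possible cells determine the joint up to idle features, with no knowledge of how much mass the cells carry. On $\{0,1\}^m$ the nonempty boxes are exactly the queries, which gives the following.

**Corollary 3.** *Let the features be binary, and consider distributions that give every $\mathbf x$ positive probability. Then $\eta(p_n)\to\eta(p^*)$ implies $\|p_n-p^*\|_1\to0$ for all sequences $(p_n)$ if and only if $p^*$ has no nonempty idle set.*

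## 6 Related Work

That a joint suffices for prediction with missing features is the basis of GeFs [7], of tensorial mixture models [17], and of expected predictions for trees [9]. We study the reverse direction, from classifiers to a joint, and know of no earlier existence or uniqueness theorem for it. Born-again trees [19] replace an ensemble by one tree that agrees with it on complete inputs. In Corollary 2, one set of weights must also reproduce the other $2^m-1$ classifiers.

Compatibility and uniqueness are classical topics when a conditional law is given for each variable [1, 2], and Morton [13] describes the algebraic relations among conditional distributions. Identifiability from masked prediction is studied by Liu et al. [10] and by Cai and Shi [5]. In those settings the unobserved variables are themselves predicted, whereas here no feature ever is. Closest to Theorem 4 are Bolker's work on quotients of measures [4], which uses all events, and the theorem of Ruiz and Navarro [16] that the means $\mathbb E[X\mid a\le X\le b]$ determine a continuous univariate law. Theorem 4 uses only boxes, holds in every dimension, and assumes nothing about how the class depends on the features.

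Theorems 1 and 2 use Lovász's formula for subspaces cut by a generic hyperplane [11], which Lovász and Yemini [12] applied to rigidity. Raz and Wigderson [15] give a complete proof and show that the coarsest optimal partition is unique. Recovering vectors from their directions is also the subject of Whiteley's theory of parallel redrawings [20]. Our Proposition 1 is a version of Lovász's formula. We prove it by a perturbation argument in the spirit of Connelly [6], because we need to know what the parts of the partition mean. The new step is to evaluate the formula for marginalisation.

## 7 Examples

**An incoherent forest.** Take two stumps with the same split on a single feature, binary or continuous. The first has leaf weights $(0.9,0.1)$ and class-1 probabilities $(0.3,0.9)$. The second is its mirror image. The GeF gives class 1 probability $0.6$ whatever the value of the feature, but $0.36$ when the feature is missing. No joint does this. The accuracy assumptions in Theorem 1 i) and Corollary 2 therefore cannot be dropped.

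**The threshold.** The table gives the smallest $m$ for which the predictions determine a generic joint with two classes.

| Missing values allowed | $q=2$ | $q=3$ | $q=5$ | $q=10$ | $q=100$ |
|---|---|---|---|---|---|
| at most one | 1 | 3 | 5 | 10 | 100 |
| at most two | 1 | 3 | 4 | 8 | 74 |
| any number | 1 | 3 | 4 | 8 | 70 |

**Failure of parameter counting.** Take $t\ge2$ binary features and one feature with $q$ states. A family has more parameters than a joint for every $q$. Yet by Theorem 2, a generic joint is determined by its family if and only if $q\le K2^t$.

**Exceptional joints.** Take a naive Bayes model with $q>K$. There is a positive nonconstant $h$ with $\sum_{x_1}h(x_1)p(x_1\mid y)=1$ for every $y$. Multiplying the joint by $h(x_1)$ changes no prediction, however large $m$ is. So Theorem 1 iii) needs genericity, and Corollary 3 fails for ternary features and two classes.

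## 8 Conclusion

Whether a Generative Forest hides a joint distribution depends on its feature space. With continuous features, or few features with many states, an accurate forest typically has many joints behind it. With many features of few states it typically has none, while the predictions of a generic joint reveal that joint completely. Our results concern exact class probabilities. We have not bounded the size of the neighbourhoods in Theorems 1 and 3, or the sensitivity of the reconstruction to noise.

## Broader Impact

An interface that returns class probabilities for incomplete inputs can disclose the underlying model of the features. This matters when that model was fitted to sensitive records. Conversely, with continuous features, correct predictions under every missingness pattern do not validate a model's outlier scores.

## Appendix A: Theoretical Results

We use standard facts about semialgebraic sets [3]. Dimension is preserved by Zariski closure and does not increase under projection. It is at most the dimension of a projection plus the largest dimension of a fibre. The image of an open semialgebraic set under a rational map defined on it has dimension equal to the generic rank of the derivative.

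### A.1 The rank formula

Let $V$ be the space of all real tables $v(\mathbf x,y)$ on discrete features. Let $a_e=a_{e_1}\otimes\dots\otimes a_{e_m}$ be the indicator of the inputs that complete the query $e$, so that $v_e=\sum_{\mathbf x}a_e(\mathbf x)v(\mathbf x,\cdot)$. For $B\subseteq E$, put $r(B)=\dim\operatorname{span}\{a_e:e\in B\}$. For $p\in V$ with all $p_e\ne0$, put

$$\Lambda_B(p)=\{u\in V:\ u_e=\lambda_ep_e\text{ for some }\lambda_e\in\mathbb R,\text{ for each }e\in B\}.$$

The scalars $\lambda_e=\lambda_e(u)$ are determined by $u$. If $p$ is a joint, the joints with the same family are the positive elements of $\Lambda_E(p)$ of mass one. This space is also the kernel of the derivative of $\eta$ at $p$.

The equations $u_e=\lambda_ep_e$, $e\in E$, are linear in $(u,\lambda)$, with coefficients affine in $p$. Call $p$ *generic* if all $p_e\ne0$, this system has its maximal rank, and so does every system obtained by adding one equation $\lambda_e=\lambda_{e'}$. These conditions are invariant under scaling and exclude only a proper algebraic set. For generic $p$ we have $\rho=\operatorname{codim}\Lambda_E(p)$.

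Write $e\sim e'$ if $\lambda_e=\lambda_{e'}$ throughout $\Lambda_E(p)$, and call the equivalence classes *blocks*. They are the same for all generic $p$, because $e\sim e'$ means that the added equation does not raise the rank. A *symmetry* is a permutation $\sigma$ of $E$ such that some invertible linear map sends each $a_e$ to $\pm a_{\sigma e}$. A symmetry transforms the systems above into each other by a change of coordinates, so it permutes the blocks.

**Proposition 1.** *Every partition of $E$ satisfies $\rho\le\sum_B(Kr(B)-1)$, where the sum is over its parts. Equality holds for the partition into blocks.*

*Proof.* Fix a generic $p$. For nonempty $B$,

$$\Lambda_B(p)\supseteq\mathbb Rp+\{u:u_e=0\text{ for all }e\in B\},\tag{2}$$

and the right-hand side has codimension $Kr(B)-1$. Intersecting over the parts gives the inequality.

Call $\omega\in(\mathbb R^K)^E$ a *relation* if $\sum_e\omega_e\cdot v_e=0$ for all $v\in V$. Let $\Omega$ be the space of relations that satisfy $\sum_{e\in B}\omega_e\cdot p_e=0$ for each block $B$. We claim that $\Omega$ is closed under restriction to a block.

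Take $\omega\in\Omega$, $u\in\Lambda_E(p)$ and $v\in V$. For small $\tau$ the table $p+\tau v$ is generic. The system has constant rank there, so $(u,\lambda(u))$ extends to a continuous family of solutions $u_e(\tau)=\lambda_e(\tau)(p_e+\tau v_e)$. Applying $\omega$ to $u(\tau)$ gives

$$0=\sum_e\lambda_e(\tau)\,\omega_e\cdot p_e+\tau\sum_e\lambda_e(\tau)\,\omega_e\cdot v_e.$$

The first sum vanishes because $\lambda(\tau)$ is constant on blocks. Dividing by $\tau$ and letting $\tau\to0$ shows that $(\lambda_e(u)\omega_e)_e$ is a relation. Its block sums are still zero, so it lies in $\Omega$. Now choose $u$ so that $\lambda(u)$ takes distinct values on distinct blocks. The indicator of each block is a polynomial in $\lambda(u)$, and the claim follows.

The annihilator of $\Lambda_B(p)$ consists of the functionals $v\mapsto\sum_{e\in B}\omega_e\cdot v_e$ with $\omega_e\perp p_e$. If such functionals, one for each block, sum to zero, their coefficients form an element of $\Omega$. By the claim, each functional is then zero. Hence $\rho=\sum_B\operatorname{codim}\Lambda_B(p)$.

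It remains to prove equality in (2) for a block $B$. Let $e\ne e'$ lie in $B$, and choose $c,c'\in\mathbb R^K$ with $c\cdot p_e=c'\cdot p_{e'}=1$. The functional $v\mapsto c\cdot v_e-c'\cdot v_{e'}$ annihilates $\Lambda_E(p)$. So there is a relation $\omega$ for which $\omega_g\cdot p_g$ equals $1$ at $g=e$, $-1$ at $g=e'$, and $0$ elsewhere. It lies in $\Omega$, so its restriction to $B$ is a relation. Applying that restriction to any $u\in\Lambda_B(p)$ gives $\lambda_e(u)=\lambda_{e'}(u)$. Thus $\lambda(u)$ is constant on $B$, as required. ∎

**Proposition 2.** *Let $N=|E|$ and $D=\dim V-1$. A generic joint is determined by its family if and only if $\rho=D$. The conclusion of Theorem 1 i) holds if $\rho=(K-1)N$, and that of Theorem 1 ii) holds if $\rho<(K-1)N$.*

*Proof.* The joints that share the family of a generic $p$ form a nonempty open subset of an affine space of dimension $D-\rho$. This proves the first statement. If $\rho=(K-1)N$, then $\eta$ is a submersion at $p$, which proves the second.

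Let $\rho<(K-1)N$, and let $\mathcal V$ be the Zariski closure of the coherent families. It is a proper subset of the affine space spanned by all families. It suffices to find one tuple of joints whose GeF lies outside $\mathcal V$. A polynomial that vanishes on $\mathcal V$ but not at that GeF then pulls back to a nonzero rational function of the tuple.

Suppose there is no such tuple. Taking $n_t-1$ equal trees shows that $f+(g-f)/n_t\in\mathcal V$ for all coherent $f,g$. Taking Zariski closures in each argument extends this to all $f,g\in\mathcal V$. By iteration, $\mathcal V$ contains $f+n_t^{-k}(g-f)$ for every $k$, and hence the whole line through $f$ and $g$. So $\mathcal V$ is a proper affine subspace.

Consequently, some rational function $\sum_ec_e\cdot p_e/\bar p_e$ is constant on $V$, with at least one $c_e$ not a multiple of $\mathbf 1=(1,\dots,1)$. Fix such an $e$. Neither $c_e\cdot p_e$ nor any $\bar p_g$ with $g\ne e$ is a multiple of the linear form $\bar p_e$. Hence there is a point at which $\bar p_e=0$ and all these other forms are nonzero. Near that point exactly one term of the sum is unbounded, a contradiction. ∎

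### A.2 Discrete features

Let $\mu_\theta$ be the law of a random subset of a finite set that contains each element independently with probability $\theta$. We use two inequalities for an increasing collection $\mathcal U$ of subsets [8]. Harris's inequality states that $\mu_\theta(\mathcal U\cap\mathcal D)\le\mu_\theta(\mathcal U)\mu_\theta(\mathcal D)$ for every decreasing $\mathcal D$. The Moore–Shannon inequality states that

$$\theta(1-\theta)\frac{d}{d\theta}\mu_\theta(\mathcal U)\ge\mu_\theta(\mathcal U)\big(1-\mu_\theta(\mathcal U)\big).$$

**Proposition 3.** *In the setting of Theorem 1 with $q\ge3$, every block $B$ with at least two elements satisfies $Kr(B)-1\ge|B|\,D/N$.*

*Proof.* Let $I$ be the set of coordinates on which the members of $B$ do not all agree, and let $t=|I|\ge1$. For $i\in I$, take $e,e'\in B$ with $e_i\ne e'_i$. Every permutation of the states of $X_i$ is a symmetry. Those that fix $e_i$ map $B$ to itself, and so do those that fix $e'_i$. Since $q\ge3$, these generate all permutations of the states. So, with each of its members, $B$ contains every query obtained by changing observed values in $I$.

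Let $\mathcal U$ consist of the sets $U\subseteq I$ that contain $\{i\in I:e_i=*\}$ for some $e\in B$. Put

$$\alpha=\mu_{1/q}(\mathcal U),\qquad\beta=\mu_{1/(q+1)}(\mathcal U),\qquad N_{t,s}=\sum_{k\le s}\binom tkq^{t-k}.$$

Split each factor $\mathbb R^q$ into the constants and their orthogonal complement. In the coordinates $I$, the span of $\{a_e:e\in B\}$ is the direct sum, over $U\in\mathcal U$, of the tensor products that use the constants on $U$ and the complement on $I\setminus U$. Therefore

$$r(B)=\sum_{U\in\mathcal U}(q-1)^{t-|U|}=q^t\alpha.$$

Also $r(B)\ge q$, since some member of $B$ observes a coordinate in $I$. Harris's inequality for $\mu_{1/(q+1)}$ gives

$$|B|\le\sum_{U\in\mathcal U,\ |U|\le s}q^{t-|U|}\le\beta N_{t,s}.$$

Integrating the Moore–Shannon inequality from $1/(q+1)$ to $1/q$ gives $(q-1)\alpha(1-\beta)\ge q\beta(1-\alpha)$, which is also true when $\alpha=\beta=1$. Equivalently, $q(\alpha-\beta)\ge\alpha(1-\beta)$. It follows that

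$$Kr(B)-1-\beta(Kq^t-1)=Kq^t(\alpha-\beta)-(1-\beta)\ge\Big(\frac{Kr(B)}q-1\Big)(1-\beta)\ge0.$$

Hence $(Kr(B)-1)/|B|\ge\psi(t)$, where $\psi(t)=(Kq^t-1)/N_{t,s}$.

Since $\psi(m)=D/N$, it remains to show that $\psi(t+1)\le\psi(t)$ for $t\ge1$. By the recursion $N_{t+1,s}=qN_{t,s}+N_{t,s-1}$, this is equivalent to

$$(q-1)N_{t,s}\le(Kq^t-1)N_{t,s-1}.$$

From $\binom ts\le t\binom t{s-1}$ we get $N_{t,s}\le(1+t/q)N_{t,s-1}$. Finally, $(q-1)(1+t/q)\le q-1+t\le2q^t-1$. ∎

**Proof of Theorem 1.** Clearly $\rho\le\min\{(K-1)N,D\}$.

Let $q=2$. Choose $p$ so that $p_{\mathbf x}$ and $p_{\mathbf x'}$ are linearly independent whenever the complete inputs $\mathbf x,\mathbf x'$ differ in one coordinate. For the query $e$ whose completions are $\mathbf x$ and $\mathbf x'$, any $u\in\Lambda_E(p)$ satisfies

$$\lambda_e(p_{\mathbf x}+p_{\mathbf x'})=\lambda_{\mathbf x}p_{\mathbf x}+\lambda_{\mathbf x'}p_{\mathbf x'}.$$

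Thus $\lambda_{\mathbf x}=\lambda_{\mathbf x'}$, so $\Lambda_E(p)=\mathbb Rp$ and $\rho=D\le(K-1)N$.

Let $q\ge3$, and let $N_1$ be the number of singleton blocks. Propositions 1 and 3 give

$$\rho\ge(K-1)N_1+\frac DN(N-N_1)\ge\min\{(K-1)N,D\}.\tag{3}$$

This proves the formula for $\rho$, and Proposition 2 gives i)–iii).

If $(K-1)N<D$, then $q\ge3$, and (3) together with $\rho\le(K-1)N$ forces $N_1=N$. So some $u\in\Lambda_E(p)$ has pairwise distinct $\lambda_e(u)$. For small $\tau\ne0$, normalise $p+\tau u$ to a joint $p'$. It has the same family as $p$, and the ratio $\bar p_e/\bar p_{e'}$ is multiplied by $(1+\tau\lambda_e)/(1+\tau\lambda_{e'})\ne1$. This proves iv). ∎

**Proof of Corollary 1.** Restrict to the queries in which all features outside $W$ are missing. If the GeF is coherent, so is this restriction, which is the GeF of the trees' marginals on $(\mathbf X_W,Y)$. By Theorem 1 ii), a fixed nonzero polynomial must then vanish at these marginals.

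Each marginal is a polynomial function of the parameters of its tree. If boundary values of the parameters are allowed, it can be any distribution: assign one of the $q^t$ given leaves to each state of $\mathbf X_W$, and give the other leaves weight zero. The composed polynomial is therefore nonzero. ∎

**Proof of Theorem 2.** In coordinate $i$, the vectors $a_1,\dots,a_{q_i},-a_*$ sum to zero, and any $q_i$ of them form a basis. So every permutation of the $q_i+1$ symbols, including $*$, is a symmetry. Since $q_i+1\ge3$, the stabilisers of two distinct symbols generate all these permutations.

As in Proposition 3, a block $B$ whose members vary exactly on $I$ is therefore closed under arbitrary changes of symbols in $I$. Hence $|B|=\prod_{i\in I}(q_i+1)$ and $r(B)=\prod_{i\in I}q_i$. By Proposition 1,

$$\rho\ge|E|\min_I\frac{K\prod_{i\in I}q_i-1}{\prod_{i\in I}(q_i+1)}.$$

Partitioning $E$ by the symbols outside a minimising $I$ gives the reverse inequality. Proposition 2 gives the remaining statements. ∎

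### A.3 Continuous features

A *grid* is a finite product $G=\prod_iG_i\subseteq[0,1]^m$. Its queries are $E(G)=\prod_i(G_i\cup\{*\})$, and $a_e$ is now the indicator of the completions of $e$ in $G$. The vector $p_e$ is still obtained by integrating the missing features over $[0,1]$. Call $G$ *sound* for $p$ if the system

$$\omega_e\cdot p_e=0\quad(e\in E(G)),\qquad\sum_{e\in E(G)}a_e\otimes\omega_e=0\tag{4}$$

has only the solution $\omega=0$.

**Proposition 4.** *For a dense set of $p\in\mathcal C$, every point of $[0,1]^m$ lies in a sound grid.*

*Proof.* Put $b=Km$. Fix $\mathbf x$ and a set $A\subset[0,1]$ of $b$ points, none of which is a coordinate of $\mathbf x$. Let $G=\prod_i(\{x_i\}\cup A)$ and $F=\prod_i\{x_i,*\}$. We first treat the vectors $p_e$ as free variables, and show that $G$ is sound unless a fixed nonzero polynomial in $(p_e)_{e\notin F}$ vanishes.

Delete one uniformly random element of $A$ in each coordinate, independently. The vectors $a_e$ of the surviving queries form a basis. All of $F$ survives, and any other query survives with probability at least $(1-1/b)^m\ge1-1/K$. Taking expectations gives

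$$Kr(B)\ge K|B\cap F|+(K-1)|B\setminus F|\qquad\text{for all }B\subseteq E(G).$$

Rado's theorem [14] states that a finite list of subspaces has linearly independent representatives if every $k$ of them span a space of dimension at least $k$. Apply it to the subspaces $a_e\otimes\mathbb R^K$, listed $K$ times for $e\in F$ and $K-1$ times otherwise. This gives independent vectors $a_e\otimes w_{e,k}$. For $e\notin F$, choose $p_e\ne0$ orthogonal to the $K-1$ vectors $w_{e,k}$. Then (4) has only the zero solution, even without the conditions $\omega_e\cdot p_e=0$ for $e\in F$. A nonvanishing maximal minor of this reduced system is the required polynomial.

Now fix disjoint sets $A_1,\dots,A_{2m+1}\subset[0,1]$ of size $b$. For every $\mathbf x$, at least $m+1$ of them contain no coordinate of $\mathbf x$. Call the corresponding grids *available* at $\mathbf x$. The query sets of any two of them intersect exactly in $F$.

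Let $\mathcal P$ be the space of $K$-tuples of polynomials of degree at most $d$ in each variable, where $d\ge2n_0$ and $n_0=1+(2m+1)b$. On univariate polynomials of degree at most $d$, the integral over $[0,1]$ and the evaluations at up to $n_0$ distinct points are linearly independent. Indeed, the square of the polynomial with those roots has positive integral, and interpolation separates the evaluations. Taking tensor products shows that, as $p$ ranges over $\mathcal P$, the vectors $p_e$ for all queries of the available grids take arbitrary values.

For fixed $\mathbf x$, the failure of all available grids thus imposes at least $m+1$ nontrivial polynomial conditions on disjoint sets of linear coordinates of $p$. It confines $p$ to a set of codimension at least $m+1$. The semialgebraic set of pairs $(p,\mathbf x)$ with no sound available grid therefore has dimension at most $\dim\mathcal P-1$, and its projection to $\mathcal P$ has empty interior.

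Positive tuples form an open subset of $\mathcal P$, and normalising them does not affect soundness. Since $d$ can be arbitrarily large, the Weierstrass theorem completes the proof. ∎

**Proof of Theorem 3.** Let $H=\{v\in\mathbb R^K:\bar v=0\}$. For a family $f$, define the bounded operator

$$L_f:L^\infty([0,1]^m;\mathbb R^K)\to\bigoplus_oL^\infty([0,1]^o;H),\qquad(L_fu)_o=u_o-\bar u_of_o.$$

A bounded joint $u$ has family $f$ exactly when $L_fu=0$. Let $\mathcal C_0$ be the set of $p\in\mathcal C$ for which $L_{\eta(p)}$ is onto.

*Openness and existence.* Let $p^*\in\mathcal C_0$. By the open mapping theorem, every $z$ has a preimage under $L_{\eta(p^*)}$ of norm at most $C_1\|z\|$. Successive correction shows that every operator within $1/(2C_1)$ of $L_{\eta(p^*)}$ is onto, with constant $2C_1$. Since $L_f$ is Lipschitz in $f$ and $\eta$ is continuous on $\mathcal C$, the set $\mathcal C_0$ is open.

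For small $\delta$ we can also solve

$$L_fw=-L_fp^*=(L_{\eta(p^*)}-L_f)p^*$$

with $\|w\|_\infty=O(\delta)$. Then $p^*+w$ is positive, and normalising it gives the required joint.

*Density.* We show that every $p$ from Proposition 4 lies in $\mathcal C_0$. The operator $L_{\eta(p)}$ is the adjoint of the map that sends $(c_o)\in\bigoplus_oL^1([0,1]^o;H)$ to

$$\Phi(\mathbf x)=\sum_o\omega_o(\mathbf x_o),\qquad\text{where }\omega_o=c_o-(c_o\cdot\eta_o)\mathbf 1.$$

By the Hahn–Banach theorem, it is onto if this map is bounded below. Here $\omega_o\cdot p_o=0$, and $c_o$ is the orthogonal projection of $\omega_o$ on $H$. So it suffices to prove

$$\sum_o\|\omega_o\|_1\le C_2\|\Phi\|_1.\tag{5}$$

Fix $\mathbf x$ and a sound grid $G$ containing it. For $e\in E(G)$, let $\omega_e$ be the value of the corresponding $\omega_o$ at the observed coordinates of $e$. The system (4) is injective, and $\sum_ea_e(\mathbf z)\omega_e=\Phi(\mathbf z)$ for $\mathbf z\in G$. Hence

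$$\sum_{e\in E(G)}\|\omega_e\|\le C_{\mathbf x}\sum_{\mathbf z\in G}\|\Phi(\mathbf z)\|.$$

The coefficients of (4) are continuous in the positions of the grid points. So one constant works when each element of each $G_i$ moves independently in a small relatively open interval of $[0,1]$. Integrating over these positions gives

$$\sum_o\int_{U_o}\|\omega_o\|\le C'_{\mathbf x}\|\Phi\|_1,$$

where $U$ is a relatively open box around $\mathbf x$ and $U_o$ is its projection. Finitely many such boxes cover the cube, and (5) follows.

*Non-uniqueness.* Let $p$ be any joint and take an integer $q>Km$. Write $\mathbf x=(\mathbf k+\mathbf z)/q$ with $\mathbf k\in\{0,\dots,q-1\}^m$ and $\mathbf z\in[0,1)^m$. For each $\mathbf z$, consider the equations

$$\sum_{k_i}h(\mathbf k,\mathbf z)\,p\big((\mathbf k+\mathbf z)/q,\,y\big)=0\qquad\text{for all }i,\ \mathbf k_{\neg i},\ y.$$

There are $Kmq^{m-1}$ equations in $q^m$ unknowns. Gaussian elimination gives a solution that is measurable in $\mathbf z$ and has $\max_{\mathbf k}|h|=1$. The joint $(1+h/2)p$ differs from $p$. It has the same classifier on complete inputs, and the same marginal $p_o$ whenever a feature is missing. ∎

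**Proof of Corollary 2.** The marginals of $p^*$ are bounded away from zero. So for small $\varepsilon'$ the family of each tree is within $\varepsilon$ of $\eta(p^*)$, and so is their average $f$. Theorem 3 gives a joint $p$ with $p_o=\bar p_of_o$ for all $o$.

Partition the cube into the product cells generated by all thresholds in the forest, and replace $p$ by its average on each cell. This replaces each $p_o$ by its averages on the projected cells. Since $f_o$ is constant on those cells, the identities $p_o=\bar p_of_o$ are preserved. The resulting density is a GeDT with uniform leaves. ∎

### A.4 Binary features and interval observations

**Proof of Theorem 4.** Under ii), the factor belonging to $\mathbf X_S$ cancels from each conditional probability, which gives i).

Assume i). Partition each axis into finitely many intervals, and introduce a variable $z_{i,k}$ for the $k$th interval of axis $i$. Define

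$$u_y(z)=\sum_{\mathbf k}\mathbb P(\mathbf X\in\text{cell }\mathbf k,\ Y=y)\prod_iz_{i,k_i},\qquad u=\sum_yu_y,$$

and define $u'_y,u'$ from $\mathbb P'$ in the same way. The polynomial $u_yu'-u'_yu$ is a quadratic form in each vector $z_i$. By i), it vanishes whenever every $z_i$ is the indicator of a run of consecutive indices. This includes the case where the box is null under one of the distributions.

A quadratic form that vanishes on all such indicators is zero. Runs of length one give the diagonal coefficients. By induction on length, the run from $k$ to $l$ then gives the coefficient of $z_kz_l$. Applying this to one vector $z_i$ at a time yields the polynomial identities

$$u_yu'=u'_yu\qquad\text{for all }y.$$

Let $g=\gcd(u_1,\dots,u_K)$, and write $u_y=gw_y$ and $w=\sum_yw_y$. Then $w_yu'=u'_yw$. The $w_y$ have no common factor, so $w$ divides $u'$. Writing $u'=g'w$, we obtain $u'_y=g'w_y$.

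A factor of a nonzero polynomial that is homogeneous in each $z_i$ is also homogeneous in each $z_i$. Now $u=gw$ and $u'=g'w$ have degree one in each $z_i$. So there is a set $S$ such that $g$ and $g'$ involve only the $z_i$ with $i\in S$, and the $w_y$ involve only the others. Scale the factors so that $w$ equals $1$ when all variables equal $1$. The same then holds for $g$ and $g'$.

Setting a vector $z_i$ to all ones marginalises feature $i$. Hence $g$ and $g'$ encode the two laws of the discretised $\mathbf X_S$, and $(w_y)$ encodes the law of the discretised $(\mathbf X_{\neg S},Y)$ under both distributions. The identities $u_y=gw_y$ and $u'_y=g'w_y$ are therefore statement ii) for the discretised variables.

Finally, take a nested sequence of partitions that generates the Borel sets. Some set $S$ occurs infinitely often. For this $S$, the identities in ii) hold on a generating algebra, and hence on all Borel sets. ∎

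**Proof of Corollary 3.** If $\eta(p_n)\to\eta(p^*)$, every limit point $p'$ of $(p_n)$ satisfies $p'_e=\bar p'_e\,\eta_e(p^*)$ for all queries. This is condition i) of Theorem 4. If $p^*$ has no nonempty idle set, then $p'=p^*$, and compactness gives convergence. Otherwise, changing the law of an idle set gives a constant sequence for which the implication fails. ∎

## Appendix B: Time Complexity

Let all features have $q$ states and let all queries be allowed. Let $t\ge1$ be the least integer with $(K-1)(q+1)^t\ge Kq^t-1$, and suppose that $m\ge t$. For a generic joint, $p(\mathbf x)$ can be computed from at most $\lceil m/t\rceil(q+1)^t$ predictions, as follows.

Fix $x_1,\dots,x_k$, let the next $t$ features range over all values and $*$, and leave the others missing. The answers form the family of

$$p(X_{k+1},\dots,X_{k+t},Y\mid x_1,\dots,x_k).$$

Up to normalisation, this table is the image of $p$ under a surjective linear map. There are finitely many such tables, so all of them are generic when $p$ is. By Theorem 1 iii), each is recovered from its family by solving one linear system, whose size depends only on $q$ and $K$.

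Take $k=0,t,2t,\dots$, ending with $k=m-t$. The chain rule then gives $p(\mathbf x)$. For fixed $q$ and $K$, this uses $O(m)$ predictions and $O(m)$ further arithmetic operations. For binary features $t=1$, so $3m$ predictions suffice.
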